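\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{upgreek}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\numberwithin{equation}{section}

\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A short proof of asymptotic relaxation enhancement\\ via cell averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li, Liu and Xu constructed compactly supported flows on $\R^2$ that preserve a Gibbs measure $\pi\propto e^{-U}$ and, at large amplitude, make the Langevin dynamics converge at any prescribed exponential rate. We give a short proof of their theorem, for the same flows and the same potentials. Two integrations by parts show that an $H^1$ eigenfunction of the transport operator either has mean zero on every cell of the flow, or has a gradient with mean zero on every cell. When the cells shrink, only constants survive in the limit, and the theorem follows. The argument also gives explicit bounds on the flat torus, and flows in every dimension $d\ge2$ that depend on the target only through $\nabla U$.
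\end{abstract}

\section{Introduction}

A standard way to draw samples from a density
\[
\pi(x)\propto e^{-U(x)},\qquad x\in\Omega=\T^d\ \text{or}\ \R^d,
\]
is to run the overdamped Langevin dynamics. When $U$ has several wells, this process may need a very long time to reach equilibrium. One remedy \cite{HHS} is to stir it, that is, to use
\begin{equation}\label{eq:sde}
dX_t=Av(X_t)\,dt-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi v)=0,
\end{equation}
with a large amplitude $A$. The constraint on $v$ keeps $\pi$ invariant.

The gain is limited by the $H^1$ eigenfunctions of $v\cdot\nabla$. The role of first integrals in problems with large drift was established by Berestycki et al.\ \cite{BHN}. Constantin et al.\ \cite{CKRZ} showed that a flow on a compact manifold is \textbf{relaxation enhancing} exactly when it has no nonconstant $H^1$ eigenfunction. Franke et al.\ \cite{FHPS} identified the limit of the spectral gap as $A\to\infty$ with
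\[
r(v)=\inf\left\{\frac{\int|\nabla\phi|^2\pi}{\int|\phi|^2\pi}:\ 0\ne\phi\in H^1(\pi),\ \int\phi\,\pi=0,\ v\cdot\nabla\phi=i\mu\phi\ \text{for some }\mu\in\R\right\}.
\]
Sequences of drifts that send the gap to infinity were found on flat tori by Hwang and Pai \cite{HP}, and on $S^2$ and $\T^2$, through Faber--Krahn inequalities, in \cite{FY,Ya}. Iyer, Xu and Zlato\v{s} \cite{IXZ} proved by a probabilistic method that fine and fast cellular flows have small dissipation time; see also \cite{IZ,FX}. Recently Feng, Li, Liu and Xu \cite{FLLX} treated Gibbs measures on the whole plane. They call a sequence of finite energy flows \textbf{asymptotic relaxation enhancing} if $r(v_n)\to\infty$. Their main result \cite[Theorem 4.2]{FLLX} is that such a sequence is obtained by transporting fine cellular flows to large discs and cutting them off.

The proof in \cite{FLLX} describes the eigenfunctions pointwise. Streamline coordinates are used to show that first integrals are continuous across the edges and corners of the cells, and nonzero eigenvalues are handled through the periods of the closed streamlines. Poincar\'e inequalities on the cells are then carried through the transport map, and separate cases are treated according to where the mass of the eigenfunction lies.

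We show that these steps can all be dropped, because \textbf{cell averages} carry enough information. If $v\cdot\nabla\phi=i\mu\phi$ and $C$ is a cell of $v$, of any shape, then
\begin{equation}\label{eq:key}
\int_C\phi\,\pi\,dx=0\quad\text{if }\mu\ne0,\qquad\qquad \int_C\nabla\phi\,dx=0\quad\text{if }\mu=0 .
\end{equation}
Each identity is one integration by parts. A bounded sequence with mean zero on smaller and smaller cells tends weakly to zero. So a limit of eigenfunctions with bounded $H^1$ norms is constant, which their normalization forbids. The second identity in \eqref{eq:key} is a local counterpart of a fact familiar in homogenization: a periodic cellular flow has no $H^1_{\rm loc}$ first integral that is the sum of a nonzero linear function and a periodic one (compare \cite{FP,Zl}). Taking limits of $H^1$ bounded sequences is standard in this subject \cite{BHN,FHPS}, and \cite[Proposition 4.1]{FLLX} does so for flows that converge to a relaxation enhancing one. Our contribution is to combine this device with \eqref{eq:key}.

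The results are as follows.
\begin{enumerate}
\item \textbf{The main theorem.} Theorem \ref{thm:main} contains \cite[Theorem 4.2]{FLLX}. Its proof uses only Lemma \ref{lem:compact}, Lemma \ref{lem:cell} and Proposition \ref{prop:small}, and nothing deeper than Rellich's theorem is quoted. It is independent of Section \ref{sec:rate}.

\item \textbf{The torus and higher dimensions.} The bound $r(v_n)\ge\delta n^2$ for cellular flows \cite[Proposition 4.2]{FLLX} follows from \eqref{eq:key} in a few lines, with a constant that is optimal up to a factor $2$. We also obtain asymptotic relaxation enhancing flows for all $d\ge2$ that involve no transport map.

\item \textbf{The limiting rate.} The passage from $r(v)$ to entropy decay is \cite[Theorem 3.2]{FLLX}. For completeness we prove this as well. We use Wei's semigroup bound \cite{Wei}, as \cite{FLLX} does, but we do not need the theorems of \cite{CKRZ,FHPS}.
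\end{enumerate}

Section \ref{sec:setup} fixes the notation and proves the compact embedding. Section \ref{sec:rate} concerns the limiting rate of a single flow. Section \ref{sec:flows} proves \eqref{eq:key} and the main theorem.

\section{Setup and preliminaries}\label{sec:setup}

Let $\rho$ be the density of the law of $X_t$ in \eqref{eq:sde}. The ratio $q=\rho/\pi$ evolves by
\[
\partial_tq=\cL_Aq,\qquad \cL_A=\cL_0-Av\cdot\nabla,\qquad \cL_0=\Delta-\nabla U\cdot\nabla,
\]
and the relative entropy is $\cH(\rho\,|\,\pi)=\int q\log q\,\pi\,dx$. We write $\langle f,g\rangle=\int f\bar g\,\pi\,dx$ and $\|f\|$ for the inner product and norm of the complex space $L^2(\pi)$, and $\uppi=3.14\ldots$ for the circle constant. Functions on a torus are viewed as periodic functions on $\R^d$, and $\T^d=\R^d/\mathbb Z^d$.

A \emph{flow} is a locally Lipschitz real vector field $v$ with $\nabla\cdot(\pi v)=0$. It has \emph{finite energy} if $\|v\|<\infty$. Put
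\[
\cX=\Big\{\phi\in L^2(\pi):\int\phi\,\pi\,dx=0\Big\},\qquad
E_\mu=\{\phi\in\cX\cap H^1(\pi):v\cdot\nabla\phi=i\mu\phi\}.
\]
For a closed subspace $\cY\subset\cX$ let
\[
r(v;\cY)=\inf\{\|\nabla\phi\|^2:\ \mu\in\R,\ \phi\in E_\mu\cap\cY,\ \|\phi\|=1\},\qquad \inf\emptyset=\infty .
\]
Then $r(v)=r(v;\cX)\le r(v;\cY)$, so a lower bound for $r(v)$ applies to every $\cY$.

The following hypothesis is in force throughout.

\begin{assumption}\label{ass}
$U\in C^2(\Omega)$, and $\pi\propto e^{-U}$ is a probability density. If $\Omega=\R^d$, there is a positive function $W\in C^2(\R^d)$ such that $V:=-\cL_0W/W\to+\infty$ as $|x|\to\infty$.
\end{assumption}

Each of the two growth conditions in \cite{FLLX} provides such a $W$. The Lyapunov condition \cite[Assumption 4.1]{FLLX} gives $V\ge\lambda_n$ outside a ball $B(0,r_n)$, with $\lambda_n\to\infty$. The confining condition $\frac12|\nabla U|^2-\Delta U\to\infty$ of \cite[Assumption 2.1]{FLLX} is the case $W=e^{U/2}$. The growth of $U$ enters only through the next well-known lemma, whose proof uses the computation of \cite{BBCG}.

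\begin{lemma}\label{lem:compact}
The embedding $H^1(\pi)\hookrightarrow L^2(\pi)$ is compact.
\end{lemma}

\begin{proof}
On the torus, and on each ball, this is Rellich's theorem. For $\phi\in C_c^\infty(\R^d)$, integration by parts gives
\[
\int V|\phi|^2\pi\,dx=\int\nabla\frac{|\phi|^2}{W}\cdot\nabla W\,\pi\,dx
=\|\nabla\phi\|^2-\Big\|\nabla\phi-\phi\frac{\nabla W}{W}\Big\|^2\le\|\nabla\phi\|^2 .
\]
As $V$ is bounded below, the inequality extends to $H^1(\pi)$ by density and Fatou's lemma. Since $V\to\infty$, the tails $\int_{|x|>R}|\phi|^2\pi\,dx$ tend to zero as $R\to\infty$, uniformly on bounded subsets of $H^1(\pi)$.
\end{proof}

As usual, compactness implies a Poincar\'e inequality $\kappa\|\phi\|^2\le\|\nabla\phi\|^2$ on $\cX\cap H^1(\pi)$, with $\kappa>0$.

\section{Acceleration by a single flow}\label{sec:rate}

This section explains why $r(v)$ governs sampling. A reader interested only in the main theorem may go directly to Section \ref{sec:flows}.

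Fix a flow $v$ with finite energy. We give $\cL_A$ the domain $D(\cL_A)=\{u\in H^1(\pi):\cL_Au\in L^2(\pi)\}$ and set $T_{A,\mu}=-\cL_A-iA\mu$ for $\mu\in\R$. For $u\in D(\cL_A)$ and $w\in C_c^\infty(\Omega)$,
\begin{equation}\label{eq:weak}
\langle T_{A,\mu}u,w\rangle=\langle\nabla u,\nabla w\rangle+A\langle v\cdot\nabla u-i\mu u,w\rangle .
\end{equation}

\begin{lemma}
The operator $-\cL_A$ is m-accretive, and for $u\in D(\cL_A)$ and $w\in E_\mu$,
\begin{equation}\label{eq:energy}
\operatorname{Re}\langle T_{A,\mu}u,u\rangle=\|\nabla u\|^2,\qquad
\langle T_{A,\mu}u,w\rangle=\langle\nabla u,\nabla w\rangle .
\end{equation}
\end{lemma}

\begin{proof}
For bounded $v$, \eqref{eq:energy} follows from \eqref{eq:weak} and the skew-symmetry of $v\cdot\nabla$. In general we truncate. Since $v\cdot\nabla u\in L^1(\pi)$, \eqref{eq:weak} extends to bounded test functions in $H^1(\pi)$. For $f\in H^1(\pi)$ we have $\int v\cdot\nabla f\,\pi\,dx=0$ by density, and the bounded functions $f^\epsilon=f/\sqrt{1+\epsilon|f|^2}$ tend to $f$ in $H^1(\pi)$ as $\epsilon\to0$.

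With the test function $u^\epsilon$, the last term of \eqref{eq:weak} has real part $A\epsilon^{-1}\int v\cdot\nabla\sqrt{1+\epsilon|u|^2}\,\pi\,dx=0$. With the test function $w^\epsilon$, which satisfies $v\cdot\nabla w^\epsilon=i\mu w^\epsilon$, that term vanishes for $u\in C_c^\infty$, hence for all $u\in H^1(\pi)$. Letting $\epsilon\to0$ gives \eqref{eq:energy}, and in particular accretivity.

Finally, $(1-\cL_A)u=g\in L^2(\pi)$ is solvable by the Lax--Milgram theorem. On $\R^d$ one solves it in $H_0^1(B(0,R))$ and takes a weak limit as $R\to\infty$, using $\|u\|_{H^1(\pi)}\le\|g\|$.
\end{proof}

Let $\cY\subset\cX$ be a closed subspace invariant under $e^{t\cL_A}$ for all $t,A\ge0$, for instance $\cY=\cX$. The flow is \emph{relaxation enhancing} in $\cY$ if $\|e^{t\cL_A}\|_{\cY\to\cY}\to0$ as $A\to\infty$ for each $t>0$. Let $m_A$ be the infimum of the real parts of the eigenvalues of $-\cL_A$ in $\cY$, and let
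\[
\Psi_A=\inf\{\|(\cL_A-i\lambda)u\|:\ \lambda\in\R,\ u\in D(\cL_A)\cap\cY,\ \|u\|=1\}.
\]
Testing on eigenfunctions gives $\Psi_A\le m_A$ and the first inequality in
\begin{equation}\label{eq:wei}
e^{-m_At}\le\|e^{t\cL_A}\|_{\cY\to\cY}\le e^{-\Psi_At+\uppi/2},\qquad t>0 .
\end{equation}
The second is Wei's theorem \cite[Theorem 1.3]{Wei}, which holds for any m-accretive operator on a Hilbert space in place of $-\cL_A$.

\begin{theorem}\label{thm:rate}
As $A\to\infty$, both $\Psi_A$ and $m_A$ tend to $r(v;\cY)\in(0,\infty]$. The flow is relaxation enhancing in $\cY$ if and only if $r(v;\cY)=\infty$. For each $\beta<r(v;\cY)$ there is $A_0$ such that, whenever $A>A_0$, $0\le q_0\le c_2$ and $q_0-1\in\cY$,
\begin{equation}\label{eq:entropy}
\cH(\rho(t)\,|\,\pi)\le e^{\uppi}(c_2-1)\,e^{-2\beta t},\qquad t\ge0 .
\end{equation}
\end{theorem}

The lower bound below is argued as in \cite{Wei,FLLX}. The upper bound uses convergence of resolvents, which for $\mu=0$ and in the strong topology is proved by Franke and Sheu \cite{FS}, following \cite{BGW}.

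\begin{proof}
Suppose that $A_k\to\infty$, $u_k\in\cX\cap D(\cL_{A_k})$, and $g_k=T_{A_k,\mu_k}u_k$ is bounded in $L^2(\pi)$. By \eqref{eq:energy} and the Poincar\'e inequality, $u_k$ is bounded in $H^1(\pi)$. Along a subsequence it tends to some $u$, weakly in $H^1(\pi)$ and strongly in $L^2(\pi)$. Dividing \eqref{eq:weak} by $A_k$ gives
\begin{equation}\label{eq:limit}
i\mu_k\langle u_k,w\rangle\to\langle v\cdot\nabla u,w\rangle,\qquad w\in C_c^\infty(\Omega).
\end{equation}

\emph{Lower bound.} If $\sigma=\liminf_{A\to\infty}\Psi_A$ is finite, choose such $u_k$ in $\cY$ with $\|u_k\|=1$ and $\|g_k\|\to\sigma$. Then $\|u\|=1$, and $\|\nabla u\|^2\le\sigma$ by \eqref{eq:energy}. Taking one $w$ with $\langle u,w\rangle\ne0$ in \eqref{eq:limit} shows that $\mu_k$ has a limit $\mu\in\R$. Then \eqref{eq:limit} gives $u\in E_\mu$, so $r(v;\cY)\le\sigma$.

\emph{Upper bound.} Let $\phi\in E_\mu\cap\cY$ with $\|\phi\|=1$. Since $\|e^{t\cL_A}\|_{\cX\to\cX}\le e^{-\kappa t}$, the operator $R_A=T_{A,\mu}^{-1}=\int_0^\infty e^{iA\mu t}e^{t\cL_A}\,dt$ is bounded on $\cX$ and preserves $\cY$. The space $E_\mu$ is closed in $H^1(\pi)$, so we may define $R:\cX\to E_\mu$ by
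\[
\langle\nabla Rg,\nabla w\rangle=\langle g,w\rangle\qquad\text{for all }w\in E_\mu .
\]
On $\cX$, the operator $R$ is compact, self-adjoint and nonnegative. If $A_k\to\infty$ and $g_k\rightharpoonup g$ in $\cX$, every limit point of $R_{A_k}g_k$ lies in $E_\mu$ by \eqref{eq:limit}, and equals $Rg$ by \eqref{eq:energy}. Hence $(R_{A_k}-R)g_k\to0$. By weak compactness of the unit ball, $R_A\to R$ in operator norm. So $R$ preserves $\cY$, and its largest eigenvalue $\nu$ there satisfies
\[
1=\langle\nabla R\phi,\nabla\phi\rangle^2\le\|\nabla R\phi\|^2\|\nabla\phi\|^2=\langle\phi,R\phi\rangle\|\nabla\phi\|^2\le\nu\|\nabla\phi\|^2 .
\]
An isolated eigenvalue of finite multiplicity persists under perturbations of small norm \cite[IV.3.5]{Kato}, so $R_A$ has an eigenvalue $\nu_A\to\nu$ in $\cY$. Then $\nu_A^{-1}+iA\mu$ is an eigenvalue of $-\cL_A$, and $\limsup m_A\le\nu^{-1}\le\|\nabla\phi\|^2$. Thus $\limsup m_A\le r(v;\cY)$.

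Since $\Psi_A\le m_A$, both limits follow. The other claims follow from \eqref{eq:wei}, because $\log q\le q-1$ gives $\cH(\rho\,|\,\pi)\le\|q-1\|^2$, and $\|q_0-1\|^2\le c_2-1$.
\end{proof}

\section{Asymptotic relaxation enhancing flows}\label{sec:flows}

\begin{definition}[\cite{FLLX}]
Flows $v_n$ of finite energy form an \emph{asymptotic relaxation enhancing} sequence if $r(v_n)\to\infty$.
\end{definition}

For such a sequence, Theorem \ref{thm:rate} gives \eqref{eq:entropy} with any prescribed $\beta$, once $n$ and then $A$ are large. Until Section \ref{sec:high} we take $d=2$ and write $\nabla^\perp=(-\partial_2,\partial_1)$.

\subsection{Averaging over cells}

\begin{definition}
A bounded open set $C\subset\R^2$ is a \emph{cell} of the flow $v$ if there is a real function $\psi$, continuous on $\overline C$ and of class $C^1$ in $C$, such that
\[
\pi v=\nabla^\perp\psi\ \text{ in }C,\qquad \psi\ne0\ \text{ everywhere in }C,\qquad \psi=0\ \text{ on }\partial C .
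\]
\end{definition}

\begin{lemma}\label{lem:cell}
Let $C$ be a cell of $v$, and let $\phi\in H^1(C)$ satisfy $v\cdot\nabla\phi=i\mu\phi$. If $\mu\ne0$, then $\int_C\phi\,\pi\,dx=0$. If $\mu=0$, then $\int_C\nabla\phi\,dx=0$.
\end{lemma}

\begin{proof}
Take a smooth $F:\R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $[-1,1]$, and put $\eta_k=F(k\psi)$. Then $\eta_k\in C_c^1(C)$, $\eta_k\to1$ boundedly in $C$, and
\[
\nabla^\perp\eta_k=kF'(k\psi)\,\pi v,\qquad v\cdot\nabla\eta_k=0 .
\]
The continuous fields $\eta_k\pi v$ and $\nabla^\perp(x_j\eta_k)$, $j=1,2$, have zero divergence and compact support in $C$. They are therefore orthogonal to $\nabla\phi$ in $L^2(dx)$. The first gives
\[
0=\int_C\eta_k\,\pi v\cdot\nabla\phi\,dx=i\mu\int_C\eta_k\,\phi\,\pi\,dx .
\]
If $\mu=0$, then $\nabla^\perp\eta_k\cdot\nabla\phi=0$, and the second gives
\[
0=\int_C\nabla^\perp(x_j\eta_k)\cdot\nabla\phi\,dx=\nabla^\perp x_j\cdot\int_C\eta_k\nabla\phi\,dx .
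\]
The constant vectors $\nabla^\perp x_1$, $\nabla^\perp x_2$ form a basis of $\R^2$. Now let $k\to\infty$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $v_n$ be flows on $\R^2$ or $\T^2$, and let $\epsilon_n\to0$. Suppose that for large $n$ the ball $B(0,n)\subset\R^2$ is covered, up to a null set, by disjoint cells of $v_n$ of diameter at most $\epsilon_n$. Then $r(v_n)\to\infty$.
\end{proposition}

\begin{proof}
If not, then along a subsequence there are $\phi_n\in\cX$, bounded in $H^1(\pi)$, with $\|\phi_n\|=1$ and $v_n\cdot\nabla\phi_n=i\mu_n\phi_n$. By Lemma \ref{lem:compact} we may assume that $\phi_n\to\phi$ strongly in $L^2(\pi)$ and weakly in $H^1(\pi)$. The limit has mean zero and norm one, so it is not constant.

We may also assume that either all $\mu_n$ are nonzero or all are zero. Put $f_n=\pi\phi_n$ in the first case and $f_n=\nabla\phi_n$ in the second. Then $f_n$ is bounded in $L^1$ on each ball, and has integral zero over every cell of $v_n$ by Lemma \ref{lem:cell}. Let $\zeta\in C_c^\infty(B(0,R))$, and pick a point $x_C$ in each cell $C$ of the cover that meets $B(0,R)$. For large $n$,
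\[
\Big|\int f_n\,\zeta\,dx\Big|=\Big|\sum_C\int_Cf_n\,\big(\zeta-\zeta(x_C)\big)\,dx\Big|
\le\epsilon_n\|\nabla\zeta\|_{L^\infty}\int_{B(0,R+1)}|f_n|\,dx\longrightarrow0 .
\]
Hence $\pi\phi=0$ or $\nabla\phi=0$. Either way $\phi$ is constant, a contradiction.
\end{proof}

\subsection{Small scales on the torus}

For a positive integer $m$, let
\[
S_m(x)=\sin(2\uppi mx_1)\cos(2\uppi mx_2).
\]
The components of $\{S_m\ne0\}$ are open squares of side $1/(2m)$, which we call the \emph{squares of $S_m$}. When $\pi=1$ they are cells of $\nabla^\perp S_m$, and Lemma \ref{lem:cell} yields a quantitative bound. This bound is not needed for the main theorem.

\begin{proposition}
On $\T^2$ with $\pi=1$, one has $4\uppi^2n^2\le r(\nabla^\perp S_n)\le8\uppi^2n^2$ for all $n\ge1$.
\end{proposition}

\begin{proof}
The first integral $S_n$ gives the upper bound. Let $P$ replace a function by its average on each square. The Poincar\'e inequality on a square gives $\|g-Pg\|\le(2\uppi n)^{-1}\|\nabla g\|$. Let $\phi\in E_\mu$. If $\mu\ne0$, then $P\phi=0$ and we take $g=\phi$. If $\mu=0$, then $P\nabla\phi=0$. In that case solve $-\Delta u=\phi$ on $\T^2$. Since $\|\nabla^2u\|=\|\phi\|$,
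\[
\|\phi\|^2=\langle\nabla\phi,\nabla u\rangle=\langle\nabla\phi,\nabla u-P\nabla u\rangle\le(2\uppi n)^{-1}\|\nabla\phi\|\,\|\phi\| .\qedhere
\]
\end{proof}

Other densities are reached in \cite{FLLX} by a change of variables. If an orientation preserving $C^2$ diffeomorphism $Z$ carries Lebesgue measure to a density $p$, then $\det DZ^{-1}=p$, and the chain rule gives
\begin{equation}\label{eq:push}
Z_\#\nabla^\perp S_m:=(DZ\,\nabla^\perp S_m)\circ Z^{-1}=p^{-1}\nabla^\perp(S_m\circ Z^{-1}).
\end{equation}
For $p=\pi$ on $\T^2$, the images under $Z$ of the squares of $S_m$ are thus cells of this flow, of diameter $O(1/m)$. So these flows are asymptotic relaxation enhancing by Proposition \ref{prop:small}.

\subsection{The full space}

We recall the flows of \cite[Section 4.3]{FLLX}. Let $\chi_n:\R^2\to[0,1]$ be smooth, equal to $1$ on $B(0,3n/2)$ and to $0$ outside $B(0,7n/4)$. On the square $[-2n,2n]^2$ define
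\[
\pi_n=M_n^{-1}\big[(\pi-\delta_n)\chi_n+\delta_n\big],\qquad \delta_n=\tfrac12\min_{[-2n,2n]^2}\pi,
\]
where $M_n>0$ makes the total mass one, and extend $\pi_n$ periodically. Let $Z_n$ be the triangular map from $\T^2$ to the torus of side $4n$ that carries Lebesgue measure to $\pi_n$:
\[
Z_n^{-1}(z)=\Big(\int_0^{z_1}\bar\pi_n(s)\,ds,\ \frac1{\bar\pi_n(z_1)}\int_0^{z_2}\pi_n(z_1,s)\,ds\Big),\qquad
\bar\pi_n(z_1)=\int_{-2n}^{2n}\pi_n(z_1,s)\,ds .
\]
We view $Z_n$ as a $C^2$ diffeomorphism of $\R^2$. Its derivative is periodic, so it has a finite Lipschitz constant $L_n$. The proof below uses nothing else about it.

Let $\varphi(n)$ be a positive integer. By \eqref{eq:push}, the pushforward of $\nabla^\perp S_{\varphi(n)}$ has the stream function $S_{\varphi(n)}\circ Z_n^{-1}+a_n$, where $a_n$ is an arbitrary constant. Cutting it off gives the flows of \cite{FLLX},
\begin{equation}\label{eq:vn}
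v_n=\frac{M_n}{\pi}\nabla^\perp\Big(\chi_n\big(S_{\varphi(n)}\circ Z_n^{-1}+a_n\big)\Big).
\end{equation}

\begin{theorem}\label{thm:main}
If $L_n/\varphi(n)\to0$, then the flows \eqref{eq:vn} have finite energy and are asymptotic relaxation enhancing with respect to $\pi$ on $\R^2$.
\end{theorem}

The statement in \cite[Theorem 4.2]{FLLX} asks for some $\varphi(n)\to\infty$ with $\varphi(n)\ge m_0(n)$, for certain integers $m_0(n)$. It follows on taking $\varphi(n)=\max\{m_0(n),\,n,\,\lceil nL_n\rceil\}$.

\begin{proof}
The field $v_n$ is $C^1$ with compact support, and $\nabla\cdot(\pi v_n)=0$. So it is a flow with finite energy. As $Q$ runs over the squares of $S_{\varphi(n)}$, the sets $Z_n(Q)$ are open and disjoint, cover $\R^2$ up to a null set, and have diameter at most $\epsilon_n=L_n/\varphi(n)$. For large $n$, those that meet $B(0,n)$ lie in $B(0,3n/2)$, where $\chi_n=1$. They are therefore cells of $v_n$, with $\psi=M_n\,S_{\varphi(n)}\circ Z_n^{-1}$. Proposition \ref{prop:small} gives $r(v_n)\to\infty$.
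\end{proof}

\begin{remark}
Like the statement in \cite{FLLX}, Theorem \ref{thm:main} is qualitative. A lower bound for $r(v_n)$ in terms of the Lyapunov constants and $Z_n$ can be read off from the longer proof there. The compactness argument does not provide one.
\end{remark}

\subsection{Higher dimensions}\label{sec:high}

Since the cells may have any shape, the transport map can be omitted. This is useful, because evaluating that map already amounts to sampling from $\pi_n$. We give the resulting construction for all $d\ge2$.

Choose real antisymmetric $d\times d$ matrices $J_+$ and $J_-$ as follows. If $d$ is even, both are invertible. If $d$ is odd, their kernels are spanned by $e_2$ and $e_3$ respectively. Let $s(t)=\exp(-1/\sin^2(2\uppi t))$, extended by zero to $\frac12\mathbb Z$. Take cutoffs $\chi_n$ as above on $\R^d$, and $\chi_n=1$ on $\T^d$. Put
\[
\Omega_\pm=\{\pm\sin(2\uppi x_1)>0\},\qquad J=J_+\mathbf 1_{\Omega_+}+J_-\mathbf 1_{\Omega_-},\qquad
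\psi_n(x)=\chi_n(x)\prod_{j=1}^ds(nx_j).
\]

\begin{proposition}
The fields $v_n=J(\nabla\psi_n-\psi_n\nabla U)$ are asymptotic relaxation enhancing flows with respect to $\pi$ on $\Omega=\R^d$ or $\T^d$.
\end{proposition}

\begin{proof}
The function $\psi_n$ vanishes to infinite order on $\partial\Omega_\pm$. Hence $\pi v_n=\sum_\pm J_\pm\nabla(\pi\psi_n\mathbf 1_{\Omega_\pm})$ is $C^1$, divergence free and compactly supported in $\Omega$.

Each open cube $C$ of the grid $(2n)^{-1}\mathbb Z^d$ lies in $\Omega_+$ or in $\Omega_-$. If $C$ meets $B(0,n)$ and $n$ is large, the proof of Lemma \ref{lem:cell} applies with $\psi=\pi\psi_n$ and with $J_\pm\nabla$ in place of $\nabla^\perp$. It gives $\int_C\phi\,\pi\,dx=0$ if $\mu\ne0$, and $\int_CJ\nabla\phi\,dx=0$ if $\mu=0$.

Now repeat the proof of Proposition \ref{prop:small}, with $f_n=J\nabla\phi_n$ in the second case. If $r(v_n)\not\to\infty$, we obtain a nonconstant $\phi\in H^1(\pi)$ with $J\nabla\phi=0$ almost everywhere. Both kernels are orthogonal to $e_1$, so $\partial_1\phi=0$. Then $\nabla\phi$ does not depend on $x_1$, and so it takes values in $\ker J_+\cap\ker J_-=\{0\}$. This is a contradiction.
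\end{proof}

\end{document}
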